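# A comparison principle for the stabilized Cahn-Hilliard variational inequality and globally convergent active set methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method is a standard solver for the Cahn-Hilliard variational inequality, but its convergence theory for this problem is local. We study its global behaviour for constant mobility and mass lumped linear finite elements whose stiffness matrix has non-positive off-diagonal entries. We show that a time step, although of fourth order, obeys a comparison principle if its stabilization coefficient satisfies $S\ge 2\sqrt{\gamma\varepsilon/\tau}$. Under this condition the undamped method terminates from every initial guess, provided the two active sets are updated in a nested order. A damped variant finds the exact solution with at most $2N$ linear solves, where $N$ is the number of nodes. The unstabilized semi-implicit step, and the implicit step with $\tau<4\gamma\varepsilon^3$, reduce to finitely many stabilized steps. We also decide the heuristic that the unmodified method converges when its parameter $c$ is large. It is true for bilateral problems with an H-matrix with positive diagonal: $2N$ updates suffice if $c$ is at least the largest diagonal entry, and both bounds are sharp. It is false for the semi-implicit Cahn-Hilliard scheme with large time steps, where cycles occur for every $c$ on arbitrarily fine one-dimensional meshes.

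**Mathematics Subject Classification.** 35K85, 49M15, 65K15, 65M60, 90C33.

**Keywords and phrases.** Cahn-Hilliard equation, active set methods, semi-smooth Newton methods, bilateral constraints, comparison principle, hidden Z-matrices.

## 1. Introduction

The Cahn-Hilliard model [10] describes phase separation with a conserved order parameter. With the double obstacle potential of Blowey and Elliott [5,6] it becomes a variational inequality of fourth order, and every time step requires the solution of a saddle point problem with upper and lower bounds. The lack of a maximum principle is the main obstacle in the analysis of solvers for this problem.

Blank, Butz and Garcke [3] applied the primal-dual active set (PDAS) method to the discrete problem and proved local convergence. Related semi-smooth Newton methods are used in [4,8,15,29]. In [3, Sect. 5] the iterates are seen to oscillate when the parameter $c$ of the method is small. The authors report, as a heuristic, that it suffices to choose $c$ so large that no node passes from one active set to the other in a single iteration. Global convergence has been obtained with an additional descent mechanism or safeguard, see Gräser and Kornhuber [14] and, for general quadratic programs, [11,18].

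The PDAS method converges globally for a unilateral constraint and an M-matrix [16], although the iteration count can grow under mesh refinement [27]. For general positive definite matrices it can cycle [1,11]. With bilateral constraints its iterates are not monotone even for M-matrices. The global results known to us for this case impose smallness conditions on the off-diagonal part [19] or modify the iteration [7,20].

In this paper we develop a global theory. Let $S$ be the stabilization coefficient in (1.3) below, let $S_*=2\sqrt{\gamma\varepsilon/\tau}$, and assume the mesh condition (1.1).

- For $S\ge S_*$ the time step has a hidden M-matrix structure and satisfies a comparison principle (Theorem 2.1). For this principle the threshold $S_*$ is sharp.
- For $S\ge S_*$ the PDAS method with nested updates terminates from every initial guess. It needs no damping and no parameter $c$ (Theorem 4.1). A damped variant needs at most $2N$ linear solves, whatever the data and parameters (Theorem 4.2).
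- The semi-implicit scheme of [3] reduces to the case $S=S_*$ by an iteration that contracts with factor $1/2$ and identifies the exact solution after finitely many steps. The implicit scheme with $\tau<4\gamma\varepsilon^3$ is covered as well, with a larger factor (Theorem 4.3).
- The heuristic of [3] is true for bilateral problems with an M-matrix, and more generally an H-matrix with positive diagonal, such as Allen-Cahn steps without mass constraint (Theorem 3.1). It is false for the semi-implicit Cahn-Hilliard scheme with large time steps (Theorem 5.1).

Several ingredients have precedents. The condition $S\ge S_*$ is used in [13,31] to split linear stabilized schemes into two Helmholtz equations, and a related condition yields maximum principles for non-cooperative elliptic systems [12]. The new point here is that the splitting is compatible with the constraints. It produces a hidden Z-matrix in the sense of Mangasarian [22] and Pang [24]. The nested order of updates is that of Hoffman and Karp [17], see also [7]. The damped variant follows the path-following and pivoting methods of [21,25,26].

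The paper is organized as follows. We state the discrete problem in the rest of this section and derive its M-matrix structure in Section 2. Section 3 treats the unmodified method for H-matrices, and Section 4 the Cahn-Hilliard system. Section 5 contains the examples showing sharpness and cycling.

Let $\Omega\subset\mathbb R^d$ be a bounded connected polyhedral domain and $\gamma,\varepsilon>0$. The Cahn-Hilliard variational inequality reads

$$\partial_tu=\Delta w,\qquad w=-\gamma\varepsilon\Delta u+\tfrac1\varepsilon(\mu-u),\qquad \mu\in\partial I_{[-1,1]}(u),$$

with homogeneous Neumann conditions for $u$ and $w$. Here $\partial I_{[-1,1]}(u)$ equals $(-\infty,0]$ for $u=-1$, $\{0\}$ for $|u|<1$, and $[0,\infty)$ for $u=1$. It is empty for $|u|>1$.

We use continuous piecewise linear elements with nodal basis $\chi_1,\dots,\chi_N$ and identify functions with their vectors of nodal values. Inequalities between vectors or matrices are meant entrywise. We set

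$$M_j=\int_\Omega\chi_j,\qquad (y,z)_h=\sum_jM_jy_jz_j,\qquad \langle y\rangle=\frac{(y,1)_h}{|\Omega|},\qquad \|y\|_1=(|y|,1)_h .$$

The norm belonging to $(\cdot,\cdot)_h$ is $\|\cdot\|_h$. The discrete negative Laplacian is $L_{ij}=(\nabla\chi_i,\nabla\chi_j)/M_i$. It is self-adjoint and positive semi-definite for $(\cdot,\cdot)_h$, and its kernel consists of the constants. We denote its pseudo-inverse by $L^\dagger$. We assume throughout that

$$L_{ij}\le0\quad\text{for } i\ne j. \tag{1.1}$$

This holds in one dimension and on all non-obtuse meshes.

Let $u^\circ$ be the solution at the old time level, with $m:=\langle u^\circ\rangle\in(-1,1)$. A time step of length $\tau$ consists in solving

$$u-u^\circ+\tau Lw=0, \tag{1.2}$$

$$w=\gamma\varepsilon Lu+Su-f+\tfrac1\varepsilon\mu,\qquad \mu_j\in\partial I_{[-1,1]}(u_j)\quad\text{for all } j. \tag{1.3}$$

The implicit scheme of [3] has $S=-1/\varepsilon$ and $f=0$. The semi-implicit scheme has $S=0$ and $f=u^\circ/\varepsilon$. Stabilized semi-implicit schemes, see e.g. [30], have

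$$S>0,\qquad f=(S+1/\varepsilon)\,u^\circ. \tag{1.4}$$

The semi-implicit scheme for the viscous Cahn-Hilliard equation [23] with viscosity $\kappa$ is (1.4) with $S=\kappa/\tau$. In that case $S\ge S_*$ holds for all $\tau\le\kappa^2/(4\gamma\varepsilon)$. In Sections 2 and 4 the vector $f$ is arbitrary.

## 2. Cahn-Hilliard variational inequalities and M-matrices

We introduce the scaled quantities

$$\omega=\frac{w}{\gamma\varepsilon},\quad \nu=\frac{\mu}{\gamma\varepsilon^2},\quad F=\frac f{\gamma\varepsilon},\quad s=\frac S{\gamma\varepsilon},\quad p=\frac1{\gamma\varepsilon\tau},\quad s_*=2\sqrt p .$$

Then $S\ge S_*$ means $s\ge s_*$, and (1.2)–(1.3) becomes

$$p(u-u^\circ)+L\omega=0, \tag{2.1}$$

$$\omega=Lu+su-F+\nu, \tag{2.2}$$

$$\nu_j\in\partial I_{[-1,1]}(u_j)\quad\text{for all }j. \tag{2.3}$$

A *partition* is a decomposition of the nodes into two active sets $\mathcal A^+,\mathcal A^-$ and an inactive set $\mathcal I$. Its *linear system* consists of (2.1), (2.2) and

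$$u_j=\pm1\ \text{ on }\mathcal A^\pm,\qquad \nu_j=0\ \text{ on }\mathcal I. \tag{2.4}$$

This is the system solved in each iteration of [3], with the additional diagonal term $su$.

**Lemma 2.1.** *Let $s>-s_*$. Then (2.1)–(2.3) has a solution, and its component $u$ is unique. The linear system of every partition with $\mathcal I\neq\emptyset$ is uniquely solvable.*

*Proof.* With $\lambda=\langle\omega\rangle$, equations (2.1)–(2.2) are equivalent to

$$(L+s+pL^\dagger)u+\nu=F+pL^\dagger u^\circ+\lambda,\qquad\langle u\rangle=m. \tag{2.5}$$

Since $t+p/t\ge s_*$ for $t>0$, we have

$$((L+pL^\dagger)e,e)_h\ge s_*\|e\|_h^2\qquad\text{if }\langle e\rangle=0. \tag{2.6}$$

Hence (2.5) and (2.3) form the optimality system of a strictly convex quadratic function on the non-empty polytope $\{|u|\le1,\ \langle u\rangle=m\}$. This proves the first assertion.

The linear system is square. A solution of its homogeneous version satisfies $\langle u\rangle=0$ and $(u,\nu)_h=0$, so $u=0$ by (2.6). Then $\nu=\omega$ is constant and vanishes on $\mathcal I$. □

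In the rest of this section let $s\ge s_*$. Then there are real numbers $a,b>0$ with $a+b=s$ and $ab=p$. We define

$$Y=L+a,\qquad X=L(L+b)^{-1}=\mathrm{Id}-b(L+b)^{-1},$$

$$r=F-(L+s)u^\circ,\qquad g=(L+b)^{-1}(pu^\circ+LF).$$

The matrix $L+b$ is an irreducible non-singular M-matrix, so all entries of its inverse are positive [2]. Therefore $X$ has negative off-diagonal entries and zero row sums. The matrix $Y$ has non-positive off-diagonal entries and row sums $a$. Both matrices are self-adjoint for $(\cdot,\cdot)_h$, and they commute.

**Lemma 2.2.** *For $u,\nu\in\mathbb R^N$ the following statements are equivalent.*

(i) *There is an $\omega$ such that (2.1) and (2.2) hold.*

(ii) *There is a $z$ such that $u=u^\circ+Xz$ and $\nu=r-Yz$.*

(iii) *$Yu+X\nu=g$.*

*In this case $\omega=-p(L+b)^{-1}z$.*

*Proof.* Assume (i) and put $z=u-u^\circ-\omega/a$. By (2.1), $(L+b)\omega=-pz$. Hence $u-u^\circ=z+\omega/a=Xz$. Using (2.1) and (2.2) we also get

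$$Yz=(L+a)(u-u^\circ)-\tfrac1aL\omega-\omega=(L+s)(u-u^\circ)-\omega=r-\nu .$$

Conversely, assume (ii) and put $\omega=-p(L+b)^{-1}z$. Then $L\omega=-pXz$, which is (2.1). The identity $L^2+sL+p=(L+a)(L+b)$ gives $(L+s)Xz-\omega=Yz$, which is (2.2).

The same identity shows $g=Yu^\circ+Xr$. So (iii) reads $Y(u-u^\circ)=X(r-\nu)$. As $X$ and $Y$ commute, this is (ii) with $z=Y^{-1}(r-\nu)$. □

For a set $\mathcal I$ of nodes let $B_{\mathcal I}$ be the matrix whose $j$-th row is that of $Y$ for $j\in\mathcal I$ and that of $X$ otherwise. Let $C_{\mathcal I}$ be formed in the same way from the columns.

**Lemma 2.3.** *If $\mathcal I\ne\emptyset$, then $B_{\mathcal I}$ and $C_{\mathcal I}$ are invertible and their inverses are non-negative.*

*Proof.* Let $B_{\mathcal I}z\ge0$ and suppose that $z$ has a negative minimum at the node $j$. If $j\in\mathcal I$, then $(Yz)_j\le az_j<0$, a contradiction. If $j\notin\mathcal I$, then $(Xz)_j\ge0$ forces $z$ to be constant. The minimum is then also attained in $\mathcal I$, which we have excluded. Hence $z\ge0$, and the claim for $B_{\mathcal I}$ follows.

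With $M=\operatorname{diag}(M_j)$ the matrices $MX$ and $MY$ are symmetric. Thus $C_{\mathcal I}=M^{-1}B_{\mathcal I}^TM$, which gives the claim for $C_{\mathcal I}$. □

**Theorem 2.1.** *Let $s\ge s_*$. Let $u$ and $\tilde u$ solve (2.1)–(2.3) for the data $(u^\circ,F)$ and $(\tilde u^\circ,\tilde F)$, and let $g$ and $\tilde g$ be the corresponding vectors. Then*

$$a\|(u-\tilde u)^+\|_1\le\|(g-\tilde g)^+\|_1 .$$

*In particular, $g\le\tilde g$ implies $u\le\tilde u$. If $F=\tilde F$, then $u^\circ\le\tilde u^\circ$ implies $u\le\tilde u$.*

*Proof.* We use the classical $L^1$ argument, compare [9]. Let $E$ be the set of nodes at which $u>\tilde u$ or $\nu>\tilde\nu$. The graph in (2.3) is monotone, so both $u-\tilde u$ and $\nu-\tilde\nu$ are non-negative on $E$ and non-positive outside $E$. For $Z\in\{L,X\}$ and any $y$ with these signs,

$$(Zy,1_E)_h=\sum_{i\in E,\ j\notin E}(-M_iZ_{ij})(y_i-y_j)\ge0 .$$

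Testing $Y(u-\tilde u)+X(\nu-\tilde\nu)=g-\tilde g$ with $1_E$ gives the estimate. The last assertion follows from $(L+b)^{-1}\ge0$. □

**Remark 2.1.** (i) Only the monotonicity of the graph was used, so the theorem also holds for other potentials with an implicitly treated convex part. It does not say that the time stepping preserves order, because $F$ depends on $u^\circ$ in (1.4).

(ii) The threshold is sharp. For $F=0$ and small $u^\circ$ we have $u=p(L^2+sL+p)^{-1}u^\circ$. If $|s|<s_*$, then $b=\bar a$ is not real. On the lattice $h\mathbb Z$ the entries of $(L+a)^{-1}$ are $C\zeta^{|i-j|}$ with $C\neq0$, $|\zeta|<1$ and $\zeta+\zeta^{-1}=2+ah^2$, so $\zeta$ is not real. The entries of $(L^2+sL+p)^{-1}$ are $-\operatorname{Im}(C\zeta^{|i-j|})/\operatorname{Im}a$, and they take both signs. By reflection the same is true for uniform meshes on sufficiently long intervals. There the last assertion of Theorem 2.1 fails.

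## 3. Primal-dual active set approach for bilateral constraints

In this section we consider a general bilateral problem with real bounds $\alpha_j<\beta_j$:

$$Au+\mu=f,\qquad\mu_j\in\partial I_{[\alpha_j,\beta_j]}(u_j),\quad j=1,\dots,N. \tag{3.1}$$

**Primal-Dual Active Set Algorithm (PDAS):**

1. Set $k=0$ and choose a partition.
2. Solve $Au^k+\mu^k=f$ with $u^k=\beta$ on $\mathcal A^+$, $u^k=\alpha$ on $\mathcal A^-$ and $\mu^k=0$ on $\mathcal I$.
3. Form the new partition with $\mathcal A^+=\{j: u^k_j+\mu^k_j/c>\beta_j\}$ and $\mathcal A^-=\{j: u^k_j+\mu^k_j/c<\alpha_j\}$.
4. Stop if the partition is unchanged. Otherwise increase $k$ and go to 2.

If the algorithm stops, it has found a solution, and we regard the iterates as constant from then on. With the bounds $\pm1$ and the linear system (2.1), (2.2), (2.4) in step 2, this is the method of [3].

We assume that $A$ is an *H-matrix with positive diagonal*. This means that $A_{jj}>0$ and that the matrix $R$ with $R_{jj}=0$ and $R_{ji}=|A_{ji}|/A_{jj}$ for $i\neq j$ has spectral radius less than one. Non-singular M-matrices are examples [2], and symmetry is not required. We will use that

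$$0\le d\le Rd\quad\text{implies}\quad d=0. \tag{3.2}$$

By (3.2) all principal submatrices of $A$ are invertible, so step 2 is well defined. If $Au+\mu=f$, we put

$$q_j=u_j+\frac{\mu_j}{A_{jj}}=\frac1{A_{jj}}\Big(f_j-\sum_{i\ne j}A_{ji}u_i\Big). \tag{3.3}$$

Problem (3.1) says that $u_j$ is the projection of $q_j$ onto $[\alpha_j,\beta_j]$. This fixed point map is a contraction in a weighted maximum norm, so (3.1) has a unique solution $(u^*,\mu^*)$.

We encode a partition as $\sigma\in\{-,0,+\}^N$ and write $u^\sigma,\mu^\sigma,q^\sigma$ for the vectors it produces. Let $\operatorname{sg}_j(t)$ be $+$ for $t>\beta_j$, $-$ for $t<\alpha_j$, and $0$ otherwise. We call $\sigma'$ a *successor* of $\sigma$ if, for each $j$,

$$\sigma'_j=\operatorname{sg}_j(q_j^\sigma),\qquad\text{or}\qquad\sigma'_j=0\ \text{ and }\ \sigma_j=-\operatorname{sg}_j(q^\sigma_j)\ne0. \tag{3.4}$$

**Lemma 3.1.** *Step 3 produces a successor if $c\ge\max_jA_{jj}$. For arbitrary $c>0$ it does so whenever no node passes from one active set to the other.*

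*Proof.* If $\sigma_j=0$, then $u_j+\mu_j/c=q_j$ and the first alternative in (3.4) holds. If $\sigma_j=+$, then

$$u_j+\mu_j/c=\beta_j+\frac{A_{jj}}c(q_j-\beta_j),$$

so $\sigma'_j=+$ exactly when $q_j>\beta_j$. Thus (3.4) can only fail if $\sigma_j'=-$ and $q_j\ge\alpha_j$. Either hypothesis excludes this. The case $\sigma_j=-$ is symmetric. □

**Theorem 3.1.** *Let $A$ be an H-matrix with positive diagonal. Assume that $c\ge\max_jA_{jj}$, or that no node passes from one active set to the other in a single iteration. Then, for every initial partition, (PDAS) stops and*

$$(u^k,\mu^k)=(u^*,\mu^*)\qquad\text{for all }k\ge2N .$$

*Moreover $|u^k-u^*|\le R^{\lfloor k/2\rfloor}d^0$ for all $k$, where $d^0_j=\max_\sigma u_j^\sigma-\min_\sigma u_j^\sigma$.*

*Proof.* We follow all runs of the algorithm at once. Let $\Sigma^0$ be the set of all partitions and $\Sigma^{k+1}$ the set of all successors of elements of $\Sigma^k$. By induction $\Sigma^{k+1}\subset\Sigma^k$. By Lemma 3.1 the $k$-th partition of the algorithm lies in $\Sigma^k$. The partition $\sigma^*_j=\operatorname{sg}_j(q_j^*)$ produces $u^*$ and is its own successor, so it lies in every $\Sigma^k$. We define

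$$\Pi^k_j=\{\sigma_j:\sigma\in\Sigma^k\},\qquad Q^k_j=\operatorname{conv}\{q^\sigma_j:\sigma\in\Sigma^k\},\qquad d^k_j=\operatorname{diam}\{u_j^\sigma:\sigma\in\Sigma^k\}.$$

All three decrease with $k$. We have $|u^k-u^*|\le d^k$, and (3.3) gives

$$\operatorname{diam}Q^k_j\le(Rd^k)_j. \tag{3.5}$$

Suppose that $\Pi^{k+1}_j$ contains $+$ and at least one other element. Then $Q^k_j$ contains a point larger than $\beta_j$. If $\beta_j\notin Q_j^k$, the whole interval lies to the right of $\beta_j$. By (3.4) every successor then has $\sigma'_j=+$, or has $\sigma'_j=0$ and comes from $\sigma_j=-$. Hence

$$\beta_j\in Q^k_j\qquad\text{or}\qquad -\in\Pi^k_j\setminus\Pi_j^{k+1}. \tag{3.6}$$

The symmetric statement holds for $\alpha_j$.

The number $\sum_j\#\Pi^k_j$ starts at $3N$ and is never smaller than $N$. So there is a $k\le2N$ with $\Pi_j^{k+1}=\Pi^k_j$ for all $j$. Fix this $k$ and a node $j$. If $\Pi^k_j$ is $\{+\}$ or $\{-\}$, then $d^k_j=0$. Otherwise $u^\sigma_j\in Q^k_j$ for all $\sigma\in\Sigma^k$. Indeed, $u_j^\sigma=q_j^\sigma$ if $\sigma_j=0$, and (3.6) applies if $\sigma_j=\pm$. With (3.5) we obtain $d^k\le Rd^k$, and (3.2) gives $d^k=0$. This proves $u^k=u^*$, and hence $\mu^k=\mu^*$, for $k\ge 2N$. The only successor of a partition that produces $u^*$ is $\sigma^*$, so the algorithm stops.

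For the error bound let $k\ge1$. In the second case of (3.6) the interval $Q^{k-1}_j$ contains a point below $\alpha_j$ and a point above $\beta_j$. So $\beta_j\in Q_j^{k-1}$ in both cases, and the same holds for $\alpha_j$ in the symmetric situation. Thus either $d_j^{k+1}=0$, or $u^\sigma_j\in Q^{k-1}_j$ for all $\sigma\in\Sigma^{k+1}$. By (3.5), $d^{k+1}\le Rd^{k-1}$. □

**Remark 3.1.** A time step for the Allen-Cahn variational inequality without mass constraint has the form (3.1) with bounds $\pm1$ and $A=\gamma\varepsilon^2L+\kappa_0$. Here $\kappa_0=\varepsilon^2/\tau$ in the semi-implicit case and $\kappa_0=\varepsilon^2/\tau-1$ in the implicit case. Let $\kappa_0>0$ and put $\Lambda=\gamma\varepsilon^2\max_jL_{jj}$. The discrete maximum principle gives $\|u^\sigma\|_\infty\le\max(1,\|f\|_\infty/\kappa_0)$. So for $c\ge\Lambda+\kappa_0$,

$$\|u^k-u^*\|_\infty\le2\max\Big(1,\frac{\|f\|_\infty}{\kappa_0}\Big)\Big(\frac{\Lambda}{\Lambda+\kappa_0}\Big)^{\lfloor k/2\rfloor}.$$

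The rate is independent of $N$ as long as $\Lambda/\kappa_0$ stays bounded.

## 4. Globally convergent methods for the Cahn-Hilliard system

Theorem 3.1 does not extend to (2.1)–(2.3), as Example 3 will show. However, Lemma 2.3 gives global convergence after a change in the order of the updates. We write $|\mathcal A|=\sum_{j\in\mathcal A}M_j$.

**Nested Primal-Dual Active Set Algorithm (PDAS-N):**

1. Choose any partition. If $2|\mathcal A^+|>(1+m)|\Omega|$, interchange $\mathcal A^+$ and $\mathcal A^-$ and pass to the data $(-u^\circ,-F)$. This only changes the sign of the solution.
2. If $\mathcal I=\emptyset$, move all nodes of $\mathcal A^-$ to $\mathcal I$. Solve the linear system of the partition for $(u,\omega,\nu)$.
3. Move the nodes of $\mathcal I$ with $u_j<-1$ to $\mathcal A^-$ and the nodes of $\mathcal A^-$ with $\nu_j>0$ to $\mathcal I$. If a node was moved, go to 2.
4. Move the nodes of $\mathcal I$ with $u_j>1$ to $\mathcal A^+$ and the nodes of $\mathcal A^+$ with $\nu_j<0$ to $\mathcal I$. If a node was moved, go to 2. Otherwise stop.

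**Theorem 4.1.** *Let $s\ge s_*$. For every initial partition, (PDAS-N) is well defined and stops after finitely many iterations at a solution of (2.1)–(2.3). Each update in step 3 strictly lowers $\omega$ at every node. The vectors $\omega$ with which step 4 is reached increase strictly at every node.*

*Proof.* We first show that after step 1 we always have

$$2|\mathcal A^+|\le(1+m)|\Omega|,\qquad\text{that is,}\qquad\langle2\cdot1_{\mathcal A^+}-1\rangle\le m. \tag{4.1}$$

Initially this follows from $|\mathcal A^+|+|\mathcal A^-|\le|\Omega|$. When step 4 is reached we have $u\ge-1$ everywhere, and $u\ge1$ on the updated set $\mathcal A^+$. Since $\langle u\rangle=m$, (4.1) is preserved. As $m<1$, the set $\mathcal A^+$ never contains all nodes. So step 2 is always carried out with $\mathcal I\neq\emptyset$, and it is well defined by Lemma 2.1.

Step 3 never empties $\mathcal I$. Otherwise we would have $u<-1$ on the old set $\mathcal I$, and (4.1) would give $\langle u\rangle<m$.

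Now consider two iterates, the second one marked by a prime. Let $z,z'$ be the vectors from Lemma 2.2(ii). Then

$$\big(B_{\mathcal I'}(z'-z)\big)_j=\begin{cases}\nu_j&\text{for }j\in\mathcal I',\\ u'_j-u_j&\text{for }j\notin\mathcal I'.\end{cases} \tag{4.2}$$

Suppose that the second iterate results from the first by an update in step 3. The right-hand side of (4.2) is positive at the nodes that were moved and zero elsewhere. Lemma 2.3 gives $z'\ge z$ and $z'\ne z$. Since $\omega=-p(L+b)^{-1}z$, we get $\omega'<\omega$ at every node. An iterate is determined by its partition, so no partition is repeated in a sequence of such updates. Hence step 4 is always reached.

Suppose next that the two iterates are consecutive ones with which step 4 is reached. Then $\mathcal A'^+$ is the set produced from the first iterate in step 4. We claim that the right-hand side of (4.2) is non-positive.

- On $\mathcal A'^+$ we have $u_j\ge1=u_j'$.
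- On $\mathcal A'^-$ we have $u_j\ge-1=u'_j$.
- A node $j\in\mathcal I'$ does not belong to $\mathcal A'^+$. So it was released from $\mathcal A^+$, or it belonged to $\mathcal I\cup\mathcal A^-$. In each case $\nu_j\le0$, where for $\mathcal A^-$ we use that step 3 moved no node.

Hence $z'\le z$. A node that was moved to $\mathcal A^+$ has $u_j>1=u_j'$. A node that was released from $\mathcal A^+$ has $u_j=1$ and $\nu_j<0$, whereas $u'_j=-1$ or $\nu'_j=0$. Thus $z'\neq z$, and $\omega'>\omega$ at every node.

Step 4 is therefore never reached twice with the same partition, and the algorithm stops. At that point no node is moved in step 3 or step 4, so (2.3) holds. □

The column structure in Lemma 2.3 yields a bound on the number of linear systems. Let $P$ be the nodewise projection onto $[-1,1]$. Condition (2.3) holds if and only if $u=Pv$ and $\nu=v-Pv$ with $v=u+\nu$. By Lemma 2.2(iii) the time step is therefore equivalent to

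$$\Phi(v):=YPv+X(v-Pv)=g .$$

The next algorithm starts from the pure phase $u\equiv-1$ and raises the mean value of $u$ to $m$.

**Primal-Dual Active Set Algorithm with Continuation (PDAS-C):**

1. Compute $y=F+pL^\dagger u^\circ$ and set $v=y-\max_jy_j-1$.
2. Set $\mathcal A^+=\{v_j\ge1\}$, $\mathcal A^-=\{v_j<-1\}$ and $\mathcal I=\{-1\le v_j<1\}$. If $\mathcal I=\emptyset$, add to $v$ the constant that raises $\max_{\mathcal A^-}v_j$ to $-1$, and repeat this step.
3. Solve the linear system of the partition and set $\hat v=u+\nu$.
4. If $\hat v\le1$ on $\mathcal I$ and $\hat v\le-1$ on $\mathcal A^-$, stop. Otherwise replace $v$ by $v+t(\hat v-v)$, with the largest $t$ for which this vector satisfies these inequalities, and go to 2.

**Theorem 4.2.** *Let $s\ge s_*$. Then (PDAS-C) stops at a solution of (2.1)–(2.3). It solves one discrete Poisson problem and at most $2N-1$ linear systems of partitions.*

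*Proof.* We show that $v$ never decreases and that throughout

$$\Phi(v)=g-\theta\quad\text{with a constant }\theta>0. \tag{4.3}$$

In step 1 we have $Pv=-1$ and

$$X(v-Pv)=Xy=(L+b)^{-1}\big(LF+p(u^\circ-m)\big)=g-am.$$

So (4.3) holds with $\theta=a(1+m)$. Since $\langle g\rangle=am$, taking mean values in (4.3) gives $\langle Pv\rangle=m-\theta/a<1$. Hence $\mathcal A^+$ never contains all nodes.

Consider the closed cell of all vectors that are $\ge1$ on $\mathcal A^+$, $\le-1$ on $\mathcal A^-$, and in $[-1,1]$ on $\mathcal I$. On this cell $\Phi$ is affine with matrix $C_{\mathcal I}$. If $\mathcal I=\emptyset$, then $\mathcal A^-\ne\emptyset$, and the shift in step 2 is positive and stays in the cell. It does not change $\Phi(v)$, because $X$ annihilates constants.

If $\mathcal I\ne\emptyset$, the affine extension of $\Phi$ takes the value $g$ at $\hat v$, by Lemma 2.2(iii). Lemma 2.3 gives

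$$\hat v-v=\theta\,C_{\mathcal I}^{-1}1\ge0 .$$

If the test in step 4 succeeds, then $\hat v$ lies in the cell, so $\Phi(\hat v)=g$ and we have a solution. Otherwise $0<t<1$, the new vector lies in the cell, and (4.3) holds with $(1-t)\theta$. Moreover, at least one node passes from $\mathcal A^-$ to $\mathcal I$ or from $\mathcal I$ to $\mathcal A^+$.

The number $\#\mathcal I+2\,\#\mathcal A^+$ is at least $1$ initially and never exceeds $2N-1$. It never decreases, and it increases after every unsuccessful test. So step 3 is carried out at most $2N-1$ times. □

We now return to the two schemes of [3]. They are reduced to the case $s=s_*$ by an iteration of proximal point type [28].

**Theorem 4.3.** *Let $|s|<s_*$, and let $u$ be the solution of (2.1)–(2.3). Choose any $u^0$. For $l\ge0$ compute $u^{l+1}$ by applying (PDAS-N) or (PDAS-C) to (2.1)–(2.3) with $s$ replaced by $s_*$ and $F$ replaced by $F+(s_*-s)u^l$. Then*

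$$\|u^{l+1}-u\|_h\le\frac{s_*-s}{2s_*}\,\|u^l-u\|_h .$$

*The factor equals $\frac12$ for the semi-implicit scheme. It equals $\frac12\big(1+\sqrt{\tau/(4\gamma\varepsilon^3)}\big)$ for the implicit scheme with $\tau<4\gamma\varepsilon^3$.*

*For all sufficiently large $l$, the linear system of the final partition of step $l$, taken with the original $s$ and $F$, yields an exact solution of (2.1)–(2.3).*

*Proof.* Put $e=u^{l+1}-u$, so that $\langle e\rangle=0$. Subtract the two versions of (2.5) and test with $e$. Since $(\nu^{l+1}-\nu,e)_h\ge0$, we obtain from (2.6)

$$2s_*\|e\|_h^2\le((L+s_*+pL^\dagger)e,e)_h\le(s_*-s)(u^l-u,e)_h .$$

This is the contraction estimate. The two special factors correspond to $s=0$ and $s=-1/(\gamma\varepsilon^2)$.

There are only finitely many partitions. So for large $l$ every final partition is one that occurs infinitely often. Fix such a partition, and note that it has $\mathcal I\ne\emptyset$. The solution of its linear system depends continuously on the right-hand side. Hence $(u^{l+1},\omega^{l+1},\nu^{l+1})$ converges along the corresponding subsequence. The limit satisfies (2.3) and (2.4). It also satisfies (2.1)–(2.2) with the original $s$ and $F$, because $u^{l+1}-u^l\to0$. By Lemma 2.1 it is the solution of the linear system in question. □

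One additional linear solve and a check of (2.3) after each outer step therefore give a finite algorithm for both schemes.

**Remark 4.1.** A time step for the Allen-Cahn variational inequality with mass constraint [4] reads $(L+a)u+\nu=F+\lambda$, $\langle u\rangle=m$, together with (2.3). For $a>0$, Lemmas 2.2 and 2.3 hold with

$$Xz=z-\langle z\rangle,\qquad z=u-u^\circ-\lambda/a,\qquad r=F-Yu^\circ,\qquad g=am+XF,\qquad \lambda=-a\langle z\rangle.$$

The proofs of Theorems 4.1 and 4.2 then apply, with $\lambda$ in place of $\omega$ and $y=F$. No stabilization is needed for this problem.

**Remark 4.2.** The method (PDAS-C) generically moves one node per iteration, so Theorem 4.2 is mainly a complexity statement. The method (PDAS-N) takes full steps and can start from the active sets of the previous time level. We have no polynomial bound for its iteration count, and we do not know whether it converges without stabilization.

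## 5. Examples

All examples use the bounds $\pm1$. The first two show that Theorem 3.1 is sharp, already for M-matrices.

**Example 1: choice of the parameter $c$**

Let $0<c<1$ and choose $\vartheta\in(0,1)$ with $1+\vartheta>2c$. Take $N=2$, $A_{11}=A_{22}=1$, $A_{12}=A_{21}=-\vartheta$ and $f=0$. The partition $(+,-)$ gives

$$u+\mu/c=\Big(1-\frac{1+\vartheta}c\Big)(1,-1).$$

So the next partition is $(-,+)$, and by symmetry the algorithm cycles. Hence the bound $c\ge\max_jA_{jj}$ cannot be lowered by any constant factor.

**Example 2: the number of iterations**

Let $c=2$, $A_{jj}=1$ and $A_{j,j-1}=-6$, all other entries being zero. Put $u_j^*=(-1)^{j+1}$ and $f=Au^*+u^*$. Then $q_1=2u_1^*$ and

$$q_j=2u_j^*+6(u_{j-1}-u^*_{j-1})\qquad\text{for }j\ge2.$$

Start with the first node in $\mathcal A^-$. Suppose that at iteration $2j-2$ the node $j$ is active at the wrong bound, and that the nodes before it are correct from then on. Then $u_j+\mu_j/c=u_j^*/2$. So the node is inactive at iteration $2j-1$, with $u_j=2u^*_j$, and it is correct from iteration $2j$ on.

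At iteration $2j-1$ we have $q_{j+1}=-4u^*_{j+1}$. This sends the node $j+1$ to the wrong bound, whichever set it belongs to. By induction $u^{2N-1}\ne u^*$.

**Example 3: a cycle for the Cahn-Hilliard system**

The last example disproves the heuristic of [3] for the semi-implicit scheme considered there. Since it includes $S=S_*$, it also shows that the nested order in Theorem 4.1 cannot be dropped.

**Theorem 5.1.** *There is an absolute constant $p_0>0$ with the following property. Let $\Omega=(0,5)$, $\gamma\varepsilon^2\le1/400$, $\gamma\varepsilon\tau\ge1/p_0$, $0\le S\le S_*$ and $f=(S+1/\varepsilon)u^\circ$. Consider any uniform mesh of width $h=1/n$ with $n\ge2$, and any $c_0>0$. Then there are a vector $u^\circ$ with $|u^\circ|<1$ and an initial partition such that, for all $c\ge c_0$, the method (PDAS) for (1.2)–(1.3) cycles with period three. The inactive sets are non-empty, and no node passes from one active set to the other.*

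*Proof.* We work with (2.5). Replacing $\mu$ by $\nu$ only rescales $c$ by a fixed factor. Nodes are named by their coordinates, and $C$ denotes absolute constants.

Put $T=s+pL^\dagger$. In one dimension $\|L^\dagger\|_\infty\le C$, and we have $0\le s\le2\sqrt p$. So for $p\le p_0$ with $p_0$ small we have $\|T\|_\infty\le C\sqrt p\le1$.

*The data.* Let $\bar u$ interpolate $\cos\pi x$ on $[0,2]$ and $1$ on $[2,5]$. Then $\langle\bar u\rangle=3/5$ and $\|L\bar u\|_\infty\le\pi^2$. Let $\bar\nu$ be $1$ at the node $2$ and zero at all other nodes. Define $G$ by

$$(G,\chi)_h=2.8\,\chi(0)-2.2\,\chi(1)\qquad\text{for all }\chi .$$

For small $\delta>0$ let $D$ be the mean-free part of $(L+T)\bar u+\bar\nu+\delta G$, so that $\|D\|_\infty\le26$. We set

$$u^\circ=\frac{3-\delta}5+\Big(\frac1{\gamma\varepsilon^2}+T\Big)^{-1}D .$$

The second term is mean-free and bounded by $26/399$, so $|u^\circ|<1$. By the choice of $f$, the vector $F+pL^\dagger u^\circ$ equals $D$ up to a constant.

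*The partitions.* Let $W$ be the set of nodes in $(2,5]$, and consider

$$\sigma^1:\ \mathcal A^+=\{0,2\}\cup W,\ \ \mathcal A^-=\{1\};\qquad \sigma^2:\ \mathcal A^+=\{2\},\ \ \mathcal A^-=\{1\};\qquad \sigma^3:\ \mathcal A^+=\{0,2\},\ \ \mathcal A^-=\emptyset .$$

For each of them write the solution of the linear system as $u=\bar u+\delta e$, $\nu=\bar\nu+\delta\eta$. With a new constant $\lambda$, (2.5) becomes

$$Le+\eta=\phi+G,\qquad\phi:=\lambda-Te,\qquad(e,1)_h=-1, \tag{5.1}$$

with $e=0$ on the active nodes and $\eta=0$ on the inactive nodes. This system does not depend on $\delta$.

Let $e_0,e_1$ be the values of $e$ at the nodes $0$ and $1$. Let $\eta_0,\eta_1$ be the values of $\eta$ at these nodes, multiplied by the lumped masses. Testing (5.1) with $\varphi_0=(1-x)^+$ and $\varphi_1=(1-|x-1|)^+$ gives

$$\eta_0=(\phi,\varphi_0)_h+2.8-e_0+e_1,\qquad\eta_1=(\phi,\varphi_1)_h-2.2+e_0-2e_1. \tag{5.2}$$

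If $W$ is active, then $\eta=\phi$ on $W$. If $W$ is inactive and $\phi$ has a fixed sign, then $e$ has this sign on $W$ by the discrete maximum principle.

*The case $T=0$.* Here $\phi=\lambda$, and $e$ is the nodal interpolant of a piecewise quadratic function. On each of $[0,1]$ and $[1,2]$ it is the linear interpolant of its end values plus $\lambda y(1-y)/2$, where $y$ is the local coordinate. If $W$ is inactive, then $e=\lambda(x-2)(8-x)/2$ on $W$. By the trapezoidal rule the mass constraint in (5.1) reads

$$\tfrac12e_0+e_1+\tfrac{1-h^2}6\,\lambda+\iota\big(9-\tfrac{h^2}4\big)\lambda=-1,$$

where $\iota=1$ if $W$ is inactive and $\iota=0$ otherwise. Put $k_h=\frac{1-h^2}6+9-\frac{h^2}4$, so that $9.06<k_h<9.17$. Together with (5.2) we obtain the following values.

| | $\lambda$ | node $0$ | node $1$ |
|---|---|---|---|
| $\sigma^1$ | $-6/(1-h^2)\le-6$ | $\eta_0=2.8+\lambda/2\le-0.2$ | $\eta_1=\lambda-2.2\le-8.2$ |
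| $\sigma^2$ | $-2.4/(k_h+\frac14)\in(-0.26,-0.25)$ | $e_0=2.8+\lambda/2>2.6$ | $\eta_1=0.6+3\lambda/2>0.2$ |
| $\sigma^3$ | $0.1/(k_h+\frac12)\in(0.01,0.011)$ | $\eta_0=1.7+\lambda>1.7$ | $e_1=\lambda/2-1.1<-1$ |

*The signs persist for small $p$, uniformly in $h$.* The function $e$ minimizes $\frac12((L+T)e,e)_h-(G,e)_h$ under its constraints, and $T$ is positive semi-definite. We compare $e$ with the admissible multiple of the interpolant of $((x-1)(2-x))^+$. Since $e(2)=0$, this yields $\|e\|_\infty\le C$. Hence $\varrho:=\|Te\|_\infty\le C\sqrt p$.

For a fixed partition let $e[\phi]$ solve $Le=\phi+G$ on the inactive nodes and vanish on the active nodes. The map $\phi\mapsto e[\phi]$ preserves order. It is Lipschitz continuous in the maximum norm with an absolute constant, because the node $2$ is active. We have

$$e[\lambda-\varrho]\le e\le e[\lambda+\varrho].$$

For constants $t$, the mass $(e[t],1)_h$ is strictly increasing and equals $-1$ at the value $\lambda^0$ given in the table. Hence $|\lambda-\lambda^0|\le\varrho$ and $\|\phi-\lambda^0\|_\infty\le2\varrho$. By the Lipschitz bound and (5.2), the quantities $e_0,e_1,\eta_0,\eta_1$ differ from their values for $T=0$ by at most $C\varrho$. If $p_0$ is small, all signs in the table therefore persist, and $\phi$ has the sign of $\lambda^0$ at every node.

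*The cycle.* We finally choose $\delta$ small, depending on $h$ and $c_0$. Then for all $c\ge c_0$ the nodes in $(0,1)\cup(1,2)$ remain inactive and the node $2$ remains in $\mathcal A^+$. At the other nodes $u+\nu/c$ differs from $\bar u=\pm1$ by less than one, so the signs found above determine the update.

- From $\sigma^1$, the node $0$ and the set $W$ are released and the node $1$ stays active. This gives $\sigma^2$.
- From $\sigma^2$, the node $0$ becomes active, the node $1$ is released and $W$ stays inactive. This gives $\sigma^3$.
- From $\sigma^3$, the node $0$ stays active, and the node $1$ and the set $W$ become active. This gives $\sigma^1$. □
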